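# A Short Proof of the Fixpoint Characterisation of Peer-to-Peer Database Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franconi, Kuper, Lopatenko and Serafini showed that the certain answers to a query in a peer-to-peer (p2p) database system are its answers over the fixpoint of an immediate consequence operator. We prove this by a single extremal argument, without lemmas or any fixpoint theorem. The proof covers arbitrary first order nodes, rules and queries over any fixed domain, with the iteration continued transfinitely when necessary. Finitely many steps suffice if there are finitely many local models, as the original proof assumes. They also suffice if there are finitely many rules and only finitely many constants occur in the system. In general, stopping after $\omega$ steps can lose answers.

## 1 Introduction

Why should a process that merely discards local interpretations find exactly the certain answers of a p2p system? In the framework of [1], each node has a set of possible interpretations, and a rule passes on only what is true in all of them.

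As an illustration, let a university register $DB_1$ contain the fact $\texttt{Enrolled}(a)$. Let a department $DB_2$ and a grants office $DB_3$ start with no information, and connect the three by the rules

$$1:\texttt{Enrolled}(x)\Rightarrow 2:(\texttt{FullTime}(x)\vee\texttt{PartTime}(x)),$$
$$2:\texttt{FullTime}(x)\Rightarrow 3:\texttt{Grant}(x).$$

The first rule discards the interpretations of $DB_2$ in which $a$ is neither full time nor part time. In some of the survivors $a$ is not full time, so the second rule discards nothing and the process stops. The main theorem of [1], Theorem 8 there, says that what is true in the survivors is exactly what is true in all models of the system.

We prove the theorem by looking at one object: *the smallest stage of the process that still includes every model*. The next stage also includes every model, so it cannot be smaller. The process has therefore stopped, and it has stopped at a model which includes all the others.

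The proof in [1] rests on three lemmas: the operator is monotonic, applicable rule instances stay applicable, and a fixpoint is reached. The last is argued for a finite initial set of interpretations. The proof then compares iterations started from different points. The closest later result that we know is that of Roelofsen and Serafini [2] for propositional multi-context systems, which uses the least fixpoint of a monotonic operator. Transfinite iterations for definite multi-context systems appear in [3,4], and a closely related epistemic semantics for p2p systems is studied in [5].

The shortest route previously known to us specialises the iterative proof of Tarski's theorem [6,7,8]. It shows that

1. the operator is monotonic;
2. its fixpoints below the initial state are the models;
3. the iteration stops, for reasons of cardinality;
4. every such fixpoint lies below every stage, by transfinite induction.

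In our proof one choice of a stage replaces both (3) and (4). Only one direction of (2) is needed, and of (1) only the case in which the smaller state is a model. The theorem is elementary and the saving is accordingly modest. The device is also not ours: intersecting a family closed under an operation, instead of following the operation step by step, goes back to Zermelo [9] and Kuratowski [10] (see [11] for a modern account), and Tarski's proof [6] is of the same kind. What we add is its application to the stages that include all models.

Section 2 recalls the framework. Section 3 proves the theorem, and then examines when $\omega$ steps are enough. That discussion is not used in the proof.

## 2 The Basic Framework

The notions in this section are those of [1]. We fix a set $C$ of constants and a nonempty domain $\Delta\supseteq C$. Each node $i\in\{1,\dots,n\}$ has a function-free first order language $L_i$, and these languages share only the constants. All interpretations have domain $\Delta$, and each constant denotes itself.

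**Definition 1 (p2p system)** *A* p2p system *$MDB$ consists of a theory $DB_i$ in $L_i$ for each node $i$, and a set $CR$ of* coordination rules

$$j_1:b_1(\mathbf x_1,\mathbf y_1)\wedge\dots\wedge j_k:b_k(\mathbf x_k,\mathbf y_k)\Rightarrow i:h(\mathbf x).$$

*Here the nodes $j_1,\dots,j_k,i$ are distinct, $b_l$ is in $L_{j_l}$, $h$ is in $L_i$, and $\mathbf x=\mathbf x_1\cup\dots\cup\mathbf x_k$. An* instance *is a rule together with values $\mathbf a$ in $\Delta$ for $\mathbf x$. Its* head *is $i:h(\mathbf a)$.*

### 2.1 Extended Local Semantics

A *state* is a tuple $M=\langle M_1,\dots,M_n\rangle$, where $M_i$ is a set of interpretations of $L_i$. The set $M_i$ may be empty, which represents an inconsistent node. Inclusion and intersection of states are taken node by node.

We say that $i:\varphi(\mathbf a)$ *holds* in $M$ if every $m\in M_i$ satisfies $\varphi(\mathbf a)$. Thus whatever holds in a state holds in every state included in it. An instance *fires* in $M$ if $j_l:\exists\mathbf y_l.\,b_l(\mathbf a_l,\mathbf y_l)$ holds in $M$ for every $l$.

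The *initial state* $M^0$, written $M_0$ in [1], has as its $i$-th component the set of all interpretations satisfying $DB_i$.

**Definition 2 (Model)** *A* model *of $MDB$ is a state $N\subseteq M^0$ such that the head of every instance firing in $N$ holds in $N$.*

**Definition 3 (Query answer)** *A* query *at node $i$ is a formula $Q(\mathbf x)$ of $L_i$. A tuple $\mathbf c$ of constants is an* answer over *a state $M$ if $i:Q(\mathbf c)$ holds in $M$. It is a* certain answer *if it is an answer over every model.*

## 3 Computing Answers

In [1], the immediate consequence of $M$ is the maximal state included in $M$ that satisfies the facts derived from $M$. These facts are the formulas holding in $M$ and the heads of the instances firing in $M$. The former hold in every state included in $M$, so the definition amounts to the following.

**Definition 4 (Immediate consequence operator)** *The state $T(M)$ is obtained by removing from each $M_i$ the interpretations that falsify $h(\mathbf a)$, for some instance with head $i:h(\mathbf a)$ that fires in $M$. The* stages *are $M^0$ and the states*

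$$M^{\alpha+1}=T(M^\alpha),\qquad M^\lambda=\bigcap_{\alpha<\lambda}M^\alpha\quad(\lambda\text{ a limit ordinal}).$$

The stages decrease, and a stage that $T$ leaves unchanged is repeated forever. We call such a stage *the fixpoint* of the iteration. In [1] it is written $T^\omega_{MDB}(M_0)$. We keep the superscript $\omega$ for the actual $\omega$-th stage.

**Theorem 1 (Theorem 8 of [1])** *For every p2p system the iteration reaches a fixpoint, possibly at a transfinite stage. The certain answers to every query are its answers over this fixpoint.*

*Proof.* Call a stage *safe* if it includes every model; $M^0$ is safe. Let $F$ be the intersection of all safe stages. Give each safe stage its least index, and let $\sigma$ be the supremum of these indices. Either $\sigma$ is one of them, or it is a limit in which they are cofinal. In both cases $F=M^\sigma$, so $F$ is the smallest safe stage.

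Let $N$ be a model. Since $N\subseteq F$, an instance that fires in $F$ fires in $N$, and so its head holds in $N$. Hence $T$ removes from $F$ no interpretation belonging to $N$. The stage $T(F)$ is therefore safe, and minimality gives $T(F)=F$.

So $F$ is the fixpoint. As nothing is removed from $F$, the head of every instance firing in $F$ holds in $F$; that is, $F$ is a model. Whatever holds in all models thus holds in $F$. Conversely, whatever holds in $F$ holds in all models, because they are included in $F$. ∎

The proof makes no assumption on the size of the domain, the theories or the rule set, on cycles in the network, or on the consistency of the nodes.

If the components of $M^0$ are finite, as assumed in the proof of Lemma 7 of [1], the decreasing sequence of stages is constant from some finite index on. In that case $F=M^\omega$, and Theorem 1 gives the statement of [1] with the superscript $\omega$ read literally as well.

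### 3.1 Systems Needing More than $\omega$ Steps

For unrestricted systems the literal reading is false, so the transfinite stages in Theorem 1 cannot be dropped. The cause is familiar from inductive definitions with universal quantifiers [12].

*Example 1.* Let $\Delta=C=\mathbb N$. Node 1 has predicates $P$ and $S$, with

$$DB_1=\{P(0)\}\cup\{S(t,t+1)\mid t\in\mathbb N\}.$$

Node 2 has unary predicates $R$ and $Q$, and no axioms. The rules are

$$1:(P(y)\wedge S(y,x))\Rightarrow 2:R(x),$$
$$2:R(x)\Rightarrow 1:P(x),$$
$$1:(P(x)\wedge\forall z.P(z))\Rightarrow 2:Q(x).$$

By induction on $t$, the stage $M^{2t}$ consists of the models of $DB_1$ with $\{0,\dots,t\}\subseteq P$ at node 1, and of all interpretations with $\{1,\dots,t\}\subseteq R$ at node 2. Indeed, node 1 then has an interpretation in which $P=\{0,\dots,t\}$ and $S$ is the successor relation. So the next two steps impose just $R(t+1)$ and then $P(t+1)$, and the third rule fires at neither step.

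It follows that $Q$ is unconstrained in $M^\omega$, and the query $Q(x)$ has no answer over $M^\omega$. However, every interpretation of node 1 in $M^\omega$ has $P=\mathbb N$, so all instances of the third rule fire there. Hence $2:Q(c)$ holds in $M^{\omega+1}$ for every $c\in\mathbb N$. By Theorem 1, every $c$ is a certain answer.

### 3.2 Systems with Finitely Many Rules and Constants

The example stores infinitely many facts. For a system given by finitely many formulas the literal reading is correct, even if $\Delta$ and the components of $M^0$ are infinite. This follows from the usual genericity argument of database theory [13].

**Proposition 2** *Suppose that $CR$ is finite, and that the set $K$ of constants occurring in the theories and rules is finite. Then the fixpoint is reached at a finite stage. In particular, the certain answers to every query are its answers over $M^\omega$.*

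*Proof.* Let $G$ be the group of permutations of $\Delta$ fixing $K$ pointwise. It acts on instances by moving the values $\mathbf a$. It acts on interpretations by moving the extensions of the predicates, with constants still denoting themselves. For $\pi\in G$ and a formula $\varphi$ whose constants lie in $K$,

$$m\models\varphi(\mathbf a)\iff\pi m\models\varphi(\pi\mathbf a).$$

Hence $M^0$ is $G$-invariant. Moreover, if a state $M$ is invariant, then so is the set of instances firing in $M$, and therefore so is $T(M)$. For each finite $t$, the set $E_t$ of instances firing in $M^t$ is thus a union of orbits.

The orbit of an instance is determined by its rule and by the equalities that its values satisfy among themselves and with elements of $K$. So there are finitely many orbits. Since the stages decrease, $E_0\subseteq E_1\subseteq\cdots$, and consequently $E_{t+1}=E_t$ for some $t$. The heads of the instances in $E_t$ hold in $M^{t+1}$ by Definition 4, so $T$ removes nothing from $M^{t+1}$. This stage is the fixpoint and equals $M^\omega$, and Theorem 1 applies. ∎

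## 4 Conclusions

The smallest stage that includes all models of a p2p system is itself a model. This one observation shows both that the iteration stops and that it stops with the right answers.

The iteration may have to go beyond $\omega$. It is finite when there are finitely many local models, or when finitely many rules and constants are used. These results concern the number of steps only. Deciding whether an instance fires is a first order entailment problem over $\Delta$, so effective query answering still needs restrictions on the nodes and rules, such as those considered in [1,5].
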